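# A SHORT PROOF OF SPARSE ATTENTIONS IN DIFFERENTIABLE LOGIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the sparse attentions theorem of Differentiable Logic Programming, which says that every local minimum of a certain continuous loss encodes a first-order rule. We prove it by giving an explicit move that lowers the loss whenever an attention vector in use is not one-hot. The only tool is Bernoulli's inequality: there are no derivatives, optimality conditions or case distinctions. The same argument enlarges the range of exponents from $\alpha>\beta>1$ to $\alpha>\beta>0$ with $\alpha\ge1$, and we show that this range is exact.

## 1 INTRODUCTION

Learning logic rules from data is a search over discrete structures. Differentiable methods replace each discrete choice by an attention vector and train these vectors with gradients. The trained model can be read directly as a rule when the attention vectors it uses are one-hot.

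The paper *Differentiable Logic Programming for Probabilistic Reasoning*, cited below as DLP, gives a loss that forces this to happen. The attention weights are raised to a power $\alpha$ on positive data and to a smaller power $\beta$ on negative data, and the loss is the negative logarithm of the ratio of the two mean outputs. The main result, Theorem 4.4 of DLP, states that for tree-shaped models and $\alpha>\beta>1$, every local minimum is a rule.

In this paper, we give a shorter proof that uses no result of DLP. We change two weights so that the ratio improves and their sum does not grow, and then rescale to the simplex, which can only help. Sec. 4 explains the idea and states the results. Appendix A contains the whole proof. Appendix B, which the proof does not need, examines the hypotheses.

## 2 RELATED WORK

Differentiable rule learners include those of Yang et al. (2017), Evans & Grefenstette (2018) and Sadeghian et al. (2019). The closest work is Appendix B of DLP, which contains the only earlier proof of the theorem that we know. It descends the tree and reduces the problem at each attention vector to a ratio of weighted power sums. It then separates two cases, according to whether the partial derivatives of the ratio agree on the support. When they agree, it finds their common value, expands the second derivative of the quotient, and substitutes to determine its sign. The reduction to power sums and the way a formula is read from a one-hot model are ideas of DLP, and we reprove both briefly. Our contribution is the replacement of the differential analysis.

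The ingredients of our move are familiar in optimization. Voss et al. (2014) and Belkin et al. (2014) square the coordinates to expose a "hidden convexity", which places the local maxima of certain separable functions on the sphere at basis vectors. Our move is likewise linear in the coordinates $w_i^\alpha$. In these coordinates the ratio is linear over concave, a standard quasiconvex form (Boyd & Vandenberghe (2004)), and $\sum_i w_i\le1$ is a reverse convex constraint. Moving along the tangent of such a constraint is a standard idea of reverse convex programming (Hillestad & Jacobsen (1980)). Trying both signs of a perturbation within the support is also a common route to sparsity, used for example by Tao & Zhang (2021). We borrow these ideas but invoke no theorem from these works.

## 3 PRELIMINARY

### 3.1 TREES OF LOGIC PERCEPTRONS

A background assigns truth values to predicates over a finite set of constants. Writing out the operations of an LP-tree (Eq. 6–7 of DLP) gives a finite rooted tree. For an exponent $\gamma>0$, each node computes a nonnegative function from the functions $G_i$ of its children.

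| Node | Value |
|---|---|
| leaf | the $0/1$ truth value of a fixed formula, such as $P(\mathbf x)$, $\neg P(\mathbf x)$ or "false" |
| product | $G_1(\mathbf x)\,G_2(\mathbf x)$ |
| sum | $\sum_{\mathbf y}G_1(\mathbf x,\mathbf y)$ |
| copy | $G_1$ with variables renamed or identified, or with unused variables added |
| selector | $\sum_i w_i^\gamma\,G_i(\mathbf x)$ |

Each selector has its own *attention vector* $\boldsymbol w$ in the simplex $\{w_i\ge0,\ \sum_iw_i=1\}$. Selectors cover all three uses of attention in DLP: choosing a production of the grammar, a disjunct, or a predicate or child perceptron. The value of the root is $\psi(\mathbf x;\gamma)$.

This description includes the structural hypotheses of DLP's theorem. The model is a tree. It is evaluated for one inference iteration, so its inputs are Boolean. Negation occurs only at leaves, meaning that no attention vector lies under a negation. DLP's Appendix C also treats a negated trainable expression as a violation of this hypothesis, and the theorem is false if one is allowed (see our Appendix B).

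### 3.2 PROBLEM STATEMENT

Given a background and two distributions $p_1,p_2$ on tuples of constants, the loss is

$$\mathcal L=-\log\mathbb E_{\mathbf x\sim p_1}[\psi(\mathbf x;\alpha)]+\log\mathbb E_{\mathbf x\sim p_2}[\psi(\mathbf x;\beta)].\tag{1}$$

It is a function of all the attention vectors, defined where both expectations are positive. Local minima need not be strict and may lie on the boundary of the simplices.

A selector is *used* if the path from the root to it follows a positive weight at every earlier selector. These are the selectors reached by DLP's restricted breadth-first search, and the others have no effect on $\psi$. The model *captures* a formula $\varphi$ if, on every background, $\psi(\mathbf x;\gamma)>0$ exactly when $\varphi(\mathbf x)$ is true.

## 4 SPARSE ATTENTIONS

### 4.1 OVERVIEW

For a single selector, minimizing $\mathcal L$ means maximizing a ratio $h=f/g$, where $f$ and $g$ are weighted power sums of degrees $\alpha$ and $\beta$. A small example shows how to improve this ratio.

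**Example 4.1** (Leaving the simplex and returning). *Let $f=w_1^2+w_2^2$ and $g=w_1+w_2$. At $(0.5,0.5)$ we have $h=1/2$. Move to $(0.7,0.1)$, which transfers $0.24$ from $w_2^2$ to $w_1^2$. The numerator is unchanged and the denominator falls, so $h=5/8$. The weights now add up to only $0.8$. Rescaling them to $(7/8,1/8)$ raises $h$ again, to $25/32$.*

The proof makes this move with an arbitrarily small step. Along a line in the coordinates $w_i^\alpha$, the numerator is affine, while the denominator and the total weight lie below their tangents. We choose the line to control the total weight, and the direction along it to control the ratio.

### 4.2 LOCAL MINIMA

**Theorem 4.2** (Sparse attentions). *Let $\psi$ be the root of an LP-tree with negations only at leaves, and let $\alpha>\beta>0$ and $\alpha\ge1$. At every local minimum of $\mathcal L$, the attention vector of every used selector is one-hot, and $\psi$ captures a first-order formula.*

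The case $\alpha>\beta>1$ is Theorem 4.4 of DLP. No further exponents can be added.

**Proposition 4.3** (Exact range of exponents). *Let $\alpha,\beta>0$ with $\alpha\le\beta$ or $\alpha<1$. Then for some data, the tree consisting of one selector over two predicates has a local minimum of $\mathcal L$ that is not one-hot.*

Theorem 4.2 is proved in Appendix A and Prop. 4.3 in Appendix B.

## 5 CONCLUSION

The sparsity of local minima in DLP follows from Bernoulli's inequality and a rescaling. The argument gives an explicit improving move and works for exactly those positive exponents for which the statement is true. Like the original theorem, it describes the form of local minima. It makes no claim about the quality of the resulting rule or the convergence of training.

## REFERENCES

M. Belkin, L. Rademacher and J. Voss. Eigenvectors of orthogonally decomposable functions. arXiv:1411.1420, 2014.

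S. Boyd and L. Vandenberghe. *Convex Optimization*, Sec. 3.4. Cambridge University Press, 2004.

A. Darwiche. Decomposable negation normal form. *Journal of the ACM* 48, 2001.

DLP. *Differentiable Logic Programming for Probabilistic Reasoning*. Manuscript.

R. Evans and E. Grefenstette. Learning explanatory rules from noisy data. *Journal of Artificial Intelligence Research* 61, 2018.

R. J. Hillestad and S. E. Jacobsen. Reverse convex programming. *Applied Mathematics and Optimization* 6, 1980.

A. Sadeghian, M. Armandpour, P. Ding and D. Z. Wang. DRUM: End-to-end differentiable rule mining on knowledge graphs. *NeurIPS*, 2019.

M. Tao and X.-P. Zhang. Unified analysis on L1 over L2 minimization for signal recovery. arXiv:2108.01269, 2021.

J. Voss, M. Belkin and L. Rademacher. The hidden convexity of spectral clustering. arXiv:1403.0667, 2014.

F. Yang, Z. Yang and W. W. Cohen. Differentiable learning of logical rules for knowledge base reasoning. *NeurIPS*, 2017.

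## A PROOF OF THEOREM 4.2

We use Bernoulli's inequality: for $u>-1$ and $0<r\le1$,

$$(1+u)^r\le1+ru,\qquad\text{strictly if } r<1\text{ and }u\ne0.\tag{2}$$

**Proof:**

**Reading off the formula.** Suppose all used selectors are one-hot. Replace each by its chosen child, and read products as $\wedge$, sums as $\exists$ and copies as changes of variables. A product of nonnegative numbers is positive exactly when both factors are, and a sum exactly when some term is. Hence $\psi$ captures the resulting formula.

It remains to show that a point where some used selector is not one-hot cannot be a local minimum.

**Isolating one vector.** Take such a selector nearest to the root, and let $\boldsymbol w$ be its vector. Replace $\boldsymbol w$ by a variable $\boldsymbol z$ and freeze all other vectors. The selector outputs $\sum_i z_i^\gamma G_i$, with $G_i\ge0$ independent of $\boldsymbol z$.

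Follow this output up to the root. Each selector on the way is one-hot and passes it on unchanged. Each product multiplies it by a nonnegative factor, which is independent of $\boldsymbol z$ because the model is a tree. Sums, copies and the final expectation are linear with nonnegative coefficients. Therefore $\mathcal L=-\log h(\boldsymbol z)$, where

$$h=\frac fg,\qquad f(\boldsymbol z)=\sum_iA_iz_i^\alpha,\qquad g(\boldsymbol z)=\sum_iB_iz_i^\beta,\qquad A_i,B_i\ge0,\tag{3}$$

and $f(\boldsymbol w),g(\boldsymbol w)>0$.

**Improving it.** Since $g(\boldsymbol w)>0$ and $\boldsymbol w$ is not one-hot, we can number the coordinates so that $B_1,w_1,w_2>0$. Let $\boldsymbol d=(w_2,-w_1,0,\dots,0)$, so that $\sum_iw_id_i=0$. For $0<|t|<1$ put

$$z_i=w_i(1+td_i)^{1/\alpha}.$$

This vector has the same support as $\boldsymbol w$, so $f(\boldsymbol z),g(\boldsymbol z)>0$. By Eq. 2 with $r=\beta/\alpha$ and with $r=1/\alpha$,

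$$
\begin{aligned}
f(\boldsymbol z)&=\sum_iA_iw_i^\alpha\,(1+td_i)=f(\boldsymbol w)\,(1+at),\\
g(\boldsymbol z)&<\sum_iB_iw_i^\beta\,\big(1+\tfrac\beta\alpha td_i\big)=g(\boldsymbol w)\,(1+bt),\\
s:=\sum_iz_i&\le\sum_iw_i\,\big(1+\tfrac1\alpha td_i\big)=1,
\end{aligned}\tag{4}
$$

for constants $a,b$ independent of $t$. The strict inequality comes from the term $i=1$.

Choose the sign of $t$ so that $at\ge bt$. The first two lines then give $h(\boldsymbol z)>h(\boldsymbol w)$. The vector $\boldsymbol z/s$ lies in the simplex, and since $s\le1$ and $\alpha>\beta$,

$$h(\boldsymbol z/s)=s^{\beta-\alpha}\,h(\boldsymbol z)\ \ge\ h(\boldsymbol z)\ >\ h(\boldsymbol w).$$

As $t\to0$ with the chosen sign, $\boldsymbol z/s\to\boldsymbol w$. So the point is not a local minimum of $\mathcal L$. ∎

## B DISCUSSION OF THE HYPOTHESES

The examples in this section have two constants $c_1,c_2$ and two predicates, with $P_i$ true only at $c_i$. We write $\sigma(x;\gamma)=w_1^\gamma P_1(x)+w_2^\gamma P_2(x)$ and $\boldsymbol w=(u,1-u)$.

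**Exponents (proof of Prop. 4.3).** Take $\psi=\sigma$. Then Eq. 3 holds with $A_i=p_1(c_i)$ and $B_i=p_2(c_i)$. Positive constant factors in $h$ do not affect its local maxima, so any nonzero nonnegative vectors $A,B$ can be used. We need a local maximum of $h$ with $0<u<1$.

- If $\alpha=\beta$, take $A=B=(1,1)$. Then $h$ is constant.

- If $\alpha<\beta$, take $A=(1,0)$ and $B=(1,\kappa)$ with $0<\kappa<2^{\beta-\alpha}-1$. Then $h$ is continuous on $[0,1]$, with $h(0)=0$, $h(1)=1$ and $h(1/2)=2^{\beta-\alpha}/(1+\kappa)>1$. Its maximum is therefore interior.

- If $\beta<\alpha<1$, take $A=(1,\kappa)$ and $B=(1,0)$ with $0<\kappa<2^{\alpha-\beta}-1$. Then $h$ is continuous on $[1/2,1]$, with $h(1/2)=2^{\beta-\alpha}(1+\kappa)<1=h(1)$. Also $h(1-\varepsilon)=1+\kappa\varepsilon^\alpha+O(\varepsilon)>1$ for small $\varepsilon>0$. Its maximum on $[1/2,1]$ is therefore interior. ∎

**Tree structure.** The proof in Appendix A needs the tree only to ensure that the other factor of a product does not depend on $\boldsymbol z$. It therefore also applies to acyclic models with shared subexpressions, provided the two factors of a product never share a selector. This is analogous to decomposability in Darwiche (2001). One follows a shortest path of positive weights from the root to a selector that is not one-hot.

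Sharing between factors does break the theorem, as DLP observes in its Appendix C. For example, let $\psi(x,y;\gamma)=\sigma(x;\gamma)\,\sigma(y;\gamma)$ with a common vector $\boldsymbol w$, and concentrate $p_1,p_2$ at $(c_1,c_2)$. Then $e^{-\mathcal L}=(w_1w_2)^{\alpha-\beta}$, which for $\alpha>\beta$ is largest at $(1/2,1/2)$.

**Negations.** A negation cannot be allowed even over a selector whose children are all predicates. Let $\psi=1-\sigma$, let $p_1,p_2$ be uniform, and take $\alpha=3$, $\beta=2$. With $q=w_1w_2$ we have $w_1^3+w_2^3=1-3q$ and $w_1^2+w_2^2=1-2q$, so

$$e^{-\mathcal L}=\frac{1+3q}{1+2q}.$$

This increases with $q$, so $\mathcal L$ is minimized at $(1/2,1/2)$. The hypothesis on negations must therefore be read as in Sec. 3.1.
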